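\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newcommand{\Sw}{\mathsf{Switch}}
\newcommand{\Fi}{\mathsf{Fill}}
\newcommand{\Le}{\mathsf{Level}}
\newcommand{\Ru}{\mathsf{Run}}
\newcommand{\Op}{\mathsf{Open}}
\newcommand{\Cl}{\mathsf{Close}}

\begin{document}
\title{Scheduling Games with Machine-Dependent Priority Lists\\
Are PPAD-Complete on Three Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of mixed Nash equilibria when selfish jobs choose among
related machines and every machine serves its jobs according to its own priority
list. Pure equilibria are known to be computable in polynomial time on two
machines and on identical machines. We prove that on every other fixed set of
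machines with rational speeds, computing a mixed equilibrium is PPAD-complete.
Thus three machines and an arbitrarily small difference in speed suffice to
encode any two-player game. If the speeds are part of the input, then hardness on
three machines holds even for polynomially bounded integer processing times and
for well-supported equilibria with additive error one. For fixed speeds, we solve
this approximate problem in quasi-polynomial time.
\end{abstract}

\section{Introduction}
Load balancing on parallel machines is a setting in which equilibria are usually
easy to find. If all machines serve jobs in the same order, it is enough to let
the jobs choose in that order. Ravindran Vijayalakshmi, Schr\"oder and
Tamir~\cite{RST} asked what happens when each machine has an order of its own.
They identified four classes in which a pure equilibrium can be found
efficiently: unit jobs, two machines, identical machines, and a global list. They
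also showed that pure equilibria can fail to exist, and that deciding their
existence is NP-complete when the number of machines is part of the input.

These results leave open whether an equilibrium can be found at all outside the
four classes. A mixed equilibrium always exists, and there are reasons to expect
it to be easy to compute. All jobs have the same few strategies, costs are
linear, and the entire interaction is described by one number per job and one
permutation and speed per machine. We show that three machines are nevertheless
enough to make the problem as hard as finding an equilibrium of an arbitrary
two-player game, and we determine exactly which sets of machines are hard.

\subsection{The Model}
We use the model of~\cite{RST}. There is a set $N$ of $n$ jobs and a set $M$ of
$m$ machines. Job $i$ has a processing time, or \emph{size}, $p_i>0$. Machine $j$
has a speed $s_j>0$ and a priority list, given by a bijection
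$\pi_j:N\to\{1,\dots,n\}$. Every job may choose every machine, and pays its
completion time. All numbers are rational and encoded in binary. We normalize the
largest speed to $1$ and write $c_j=1/s_j$.

In a mixed profile $x$, job $i$ chooses machine $j$ with probability $x_{ij}$.
Its expected completion time on $j$ is
\[
 C_i(j,x)=c_j\Big(p_i+\sum_{k:\ \pi_j(k)<\pi_j(i)}p_kx_{kj}\Big).
\]
We say that $i$ \emph{uses} $j$ if $x_{ij}>0$.

\begin{definition}
A mixed profile $x$ is a \emph{$\Delta$-NE} if
$C_i(j,x)\le C_i(j',x)+\Delta$ whenever $i$ uses $j$ and $j'\in M$.
A \emph{mixed Nash equilibrium (NE)} is a $0$-NE.
\end{definition}

This is the well-supported notion of approximate equilibrium.

\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:main}, is that computing an NE is PPAD-complete
for every fixed speed vector with $m\ge3$ whose entries are not all equal.
Together with the known algorithms, this classifies all fixed sets of machines.
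The games we construct have no pure equilibrium. Hence the two machine classes
of~\cite{RST} are also exactly the sets of machines on which a pure equilibrium
is guaranteed.

The reduction uses exponentially large jobs. In Theorem~\ref{thm:strong} we show
that polynomial sizes suffice on three machines if the speed ratio may grow
polynomially, and that even a $1$-NE is then hard to find. In
Theorem~\ref{thm:qp} we compute a $1$-NE in quasi-polynomial time when the speeds
are fixed and the sizes are polynomial. So the restrictions of the two hardness
results cannot be imposed together, unless all of PPAD can be solved in
quasi-polynomial time. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Machines & NE, & $1$-NE, integer sizes\\
 & binary sizes & polynomial in $n$\\
\hline\hline
$m\le2$ or equal speeds \cite{RST,CQ} & polynomial & polynomial\\
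\hline
Any other fixed speeds & PPAD-complete & $n^{O(\log n)}$\\
\hline
$m=3$, speeds in the input & PPAD-complete & PPAD-complete\\
\hline
\end{tabular}
\caption{The complexity of finding a mixed equilibrium. The last two rows are new.}
\label{tab}
\end{table}

The difficulty is that three machines offer only three running totals through
which jobs can communicate. We use long jobs as wires. Such a job appears early
in the list of a slow machine and late in the list of a fast machine, and has
nearly the same completion time on both. Many wires can cross, provided that each
has only a tiny probability of choosing the slow machine. A wire with a large
probability would block that machine for all the others. The main gadget is a
feedback loop, passing through the third machine, that excludes this in every
equilibrium. It makes a group of wires compete for a small amount of expected
processing time, as in an auction, and the auction computes a logical gate.

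\subsection{Related Work}
Local scheduling policies were introduced as coordination mechanisms by
Christodoulou et al.~\cite{CKN} and studied further by Immorlica et
al.~\cite{ILMS}. When every job pays the total load of its machine, a pure
equilibrium on related machines can be found greedily~\cite{FKKMS}. Correa and
Queyranne~\cite{CQ} gave a greedy algorithm for identical machines with arbitrary
lists. The closest work is~\cite{RST}. Its three-machine example without a pure
equilibrium contains a long job that is early on a slow machine and late on a
fast one, and this is the starting point for our wires. The model has since been
extended to rank-based utilities~\cite{LT} and time-dependent processing
times~\cite{BT}. We know of no earlier hardness result for its mixed equilibria.

PPAD-completeness of Nash equilibria is due to Daskalakis et al.~\cite{DGP} and
Chen et al.~\cite{CDT}. Hard classes with a constant number of strategies include
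anonymous games~\cite{CDO} and tree polymatrix games~\cite{DFS}. In those classes
the reduction may choose a payoff table for each player. Hardness is also known
for mixed equilibria of general congestion games, where the relevant class is
$\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{BR}, and for atomic splittable routing with
player-specific costs~\cite{KW}. Both use an unbounded number of resources. We
reduce from the \textsc{Pure-Circuit} problem of Deligkas et al.~\cite{DFHM},
through a variant of the threshold games of Papadimitriou and Peng~\cite{PP}.

\section{Equilibrium Computation on a Fixed Set of Machines}

\begin{theorem}\label{thm:main}
Fix $m\ge3$ rational speeds that are not all equal. Given the sizes and the
priority lists, it is PPAD-complete to compute an NE.
\end{theorem}

The cost of a job is a sum of pairwise interactions, so the game is a polymatrix
game. Computing an exact rational equilibrium of a polymatrix game is in
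PPAD~\cite{EY}. This gives membership here and in Theorem~\ref{thm:strong}. For
hardness, we first state the source problem. We then describe a small
programming language that scheduling games can execute, and write the reduction
in that language.

\subsection{Threshold Networks}
A \emph{threshold network} is a directed graph on a set $V$ of $\nu\ge1$
vertices, with in-degrees at most two and a threshold $t_e\in\{1/3,2/3\}$ on each
arc $e$. A \emph{solution} is a vector $z\in[0,1]^V$ such that, for every $v$,
\begin{itemize}
\item[(T0)] $z_v=0$ if some arc $e=(v',v)$ has $z_{v'}\ge t_e+1/6$;
\item[(T1)] $z_v=1$ if every arc $e=(v',v)$ has $z_{v'}\le t_e-1/6$.
\end{itemize}

\begin{lemma}\label{lem:net}
Finding a solution of a threshold network is PPAD-hard.
\end{lemma}
\begin{proof}
In \textsc{Pure-Circuit}, variables take values in $\{0,1,\bot\}$, and each is
the output of exactly one gate. A NOR gate must output $1$ if both inputs are
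$0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs.
At least one output must be in $\{0,1\}$, and both must equal the input if the
input is in $\{0,1\}$. Satisfying all gates is PPAD-complete~\cite{DFHM}.

Take a vertex for each variable and read values in $(0,1)$ as $\bot$. A NOR gate
becomes two arcs of threshold $1/3$. For a PURIFY gate with input $a$ and outputs
$b,b'$, add a vertex $a'$, arcs $(a,a')$ and $(a',b)$ of threshold $1/3$, and an
arc $(a',b')$ of threshold $2/3$. If $z_{a'}\ge1/2$ then $z_b=0$, and if
$z_{a'}\le1/2$ then $z_{b'}=1$. An input in $\{0,1\}$ is negated twice on its way
to each output.
\end{proof}

\subsection{Programs and Priority Lists}
Let $F$ be a fastest machine, $S$ a slowest machine, and $A$ any third machine.
Write $c_F=1$, $c_A=\mu$ and $c_S=\gamma$, so that $1\le\mu\le\gamma$ and
$\gamma>1$.

A \emph{program} is a sequence of instructions acting on three real numbers
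$u_F,u_A,u_S$, initially zero. Sizes $p$ are positive integers and thresholds
$\theta$ are integers. An \emph{execution} is any choice of values that obeys the
following rules.

\begin{itemize}
\item $\Sw(j\to k,p,\theta)$ \emph{reads} $u_j-u_k$ and has a \emph{value}
$\alpha\in[0,1]$. The value is $1$ if the reading exceeds $\theta+1$, and $0$ if
the reading is below $\theta-1$. The instruction subtracts $c_jp\alpha$ from
$u_j$ and adds $c_kp\alpha$ to $u_k$.

\item $\Fi(J,p)$ has $J=\{F,A\}$ or $J=\{F,A,S\}$. The \emph{lag} of $j\in J$ is
$u_j-\min_{k\in J}u_k$. The instruction chooses a distribution $\xi$ on $J$ that
uses only machines of lag at most $1$. It adds $c_jp(\xi_j-\rho_j)$ to $u_j$ for
each $j\in J$, where $\rho_j=s_j/\sum_{k\in J}s_k$.

\item A \emph{wire} $w$ appears once as $\Op(w)$ and later once as
$\Cl(w,\theta)$. It has an \emph{amount} $y(w)\ge0$. Opening adds $\gamma y(w)$
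to $u_S$, and closing subtracts $y(w)$ from $u_F$. Its \emph{price} is $u_S$ just
before the opening. Its \emph{bid} is $u_F-\theta$ just before the closing. We
require
\begin{equation}\label{eq:wire}
 \text{bid}<\text{price}-1\ \Rightarrow\ y(w)=0,\qquad
 \text{bid}>\text{price}+1\ \Rightarrow\ y(w)\ge p_0,
\end{equation}
where $p_0$ is the total size of all $\Sw$ and $\Fi$ instructions.
\end{itemize}

We call $\Sw$ and $\Fi$ \emph{local} instructions. At every point of an execution,
\begin{equation}\label{eq:cons}
 u_F+u_A/\mu+u_S/\gamma=\sum_{w\text{ currently open}}y(w).
\end{equation}

\begin{lemma}\label{lem:compile}
Given a program and the speeds, one can construct a game with integer sizes in
which every $1$-NE yields an execution, the switch values being probabilities in
the $1$-NE. The construction takes time polynomial in the input length and
$\gamma$. If the program has $k$ wires, the sizes are at most
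$(\gamma/(\gamma-1))^k$ times a polynomial in the number of instructions, the
integers occurring in them, and the numerators and denominators of
$\mu$ and $\gamma$.
\end{lemma}
\begin{proof}
Each priority list has three parts. It begins with some jobs that are said to
have a \emph{slot} on the machine. Next come all \emph{blockers}, and then all
remaining jobs. Every job other than a blocker has at least one slot. Only
$F,A,S$ have slots.

\emph{Blockers.} Let $\Lambda=\lceil\gamma X\rceil+1$, where $X$ is the total
size of the other jobs. A slot costs at most $\Lambda-1$. There are
$m(\lceil\gamma\rceil+2)+1$ blockers, each of size $\Lambda$. Suppose that in a
$1$-NE some machine spends expected time at most $\Lambda$ on blockers. Every
blocker would pay at most $(\gamma+2)\Lambda-1$ there, so it pays at most
$(\gamma+2)\Lambda$ on each machine it uses. By considering the last blocker that
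uses a machine, we see that the machine receives expected blocker size at most
$(\gamma+2)\Lambda$. There are too many blockers for this to hold on all
machines. Hence every position behind the blockers costs more than $\Lambda$, and
the other jobs use only their slots.

\emph{Slots.} We append slots in program order. Each job receives a
\emph{reference distribution} on its slots. Let $\tau_j$ be the expected time that
$j$ spends on the slots appended so far under the reference distributions. Define
$u_j$ so that the corresponding time in the $1$-NE is $\tau_j+u_j$. Appending a
job with a single slot raises $\tau_j$ by any desired amount and leaves $u_j$
unchanged. We call this \emph{padding}.

For $\Sw(j\to k,p,\theta)$, pad one of the two machines so that
$\tau_k+c_kp=\tau_j+c_jp+\theta$. Append a job of size $p$ to both, with reference
probability $1$ on $j$. Its cost on $j$ minus its cost on $k$ is
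$u_j-u_k-\theta$. Its probability of choosing $k$ is therefore a valid value
$\alpha$.

For $\Fi(J,p)$, pad as little as possible to make $\tau_j+c_jp$ equal for all
$j\in J$. Append a job of size $p$ to these machines, with reference distribution
$\rho$. Its costs differ from the $u_j$ by a common constant, so its mixed
strategy is a valid $\xi$.

A wire is a job with a slot on $S$ at its opening and a slot on $F$ at its
closing. Its reference probability on $F$ is $1$. Thus its size affects no
$\tau_j$ before the closing, and can be chosen at that point. Let $\tau'$ be the
value of $\tau_S$ at the opening. Choose the least integer $p\ge p_0$ with
\[
 \tau_F+p\le\tau'+\gamma p-\theta,
\]
which exists since $\gamma>1$, and pad $F$ to obtain equality. The cost of the job
on $F$ minus its cost on $S$ is now its bid minus its price. Let $y(w)$ be $p$
times its probability of choosing $S$. Then (\ref{eq:wire}) holds. In all three
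cases the $u_j$ change as prescribed.

\emph{Sizes.} Let $T=\max_j\tau_j$. A local instruction raises $T$ by at most
$\gamma p+2|\theta|$. A closing replaces $T$ by at most
$\frac{\gamma}{\gamma-1}(T+|\theta|)+\gamma p_0$. Let $D$ be a common denominator
of the $c_j$ and the $c_j\rho_j$, for $j\in\{F,A,S\}$ and both choices of $J$. All
$\tau_j$ are multiples of $1/D$, so padding sizes on $j$ are multiples of
$1/(Dc_j)$. Finally, multiply all sizes by their common denominator. A $1$-NE of
the scaled game is also a $1$-NE of the unscaled game. The stated bounds follow.
\end{proof}

Repeated $\Fi$ instructions erase differences between machines.

\begin{lemma}\label{lem:fill}
Consider $r$ consecutive instructions $\Fi(J,p)$ and a machine $j\in J$ with
initial lag $\ell$. If some instruction uses $j$, then the final lag of $j$ is at
most $c_jp+1$. If none does, then $rp\le2(\ell+\gamma p+1)$.
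\end{lemma}
\begin{proof}
The term $c_jp\rho_j$ is the same for all $j\in J$. Omitting it changes no lag and
makes every $u_j$ nondecreasing. An instruction that uses $j$ leaves it with lag
at most $c_jp+1$, and one that does not use $j$ cannot increase its lag. If $j$ is
never used, then each used machine starts at $u_j-\ell$ or above and ends at
$u_j+\gamma p+1$ or below. It therefore receives size at most $\ell+\gamma p+1$,
and there are at most two such machines.
\end{proof}

Fix an integer $g\ge\gamma+1$ such that $\gamma g$ is an integer. Note that
$g\ge3$. For $K\ge1$, let $2^a$ be the least power of two that is at least $K$.
The block $\Le(J,K)$ consists of $7g$ copies of $\Fi(J,p)$ for each
$p=2^a,2^{a-1},\dots,1$, in this order. Its total size is between $K$ and $28gK$.

\begin{lemma}\label{lem:level}
If $j\in J$ has lag at most $2gK$ before $\Le(J,K)$, or is used during the block,
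then its lag after the block is at most $g$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fill}, a machine that enters the stage of size $p$ with lag at
most $2gp$ is used in that stage. A machine that is used leaves the stage with lag
at most $gp$, and so meets the condition for the next stage.
\end{proof}

\subsection{The Reduction}
Given a threshold network, put
\[
 h=5g^3,\qquad E=4gh\nu,\qquad P=30E.
\]
Each vertex $v$ has a \emph{regulator} wire $a_v$ and a \emph{report} wire $r_v$.
Each arc $e$ has a wire $w_e$. The program consists of one \emph{auction} per
vertex, followed by one \emph{broadcast} per vertex.

\medskip\noindent\textbf{Auction of $v$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Op(a_v)$.
\item $\Le(\{F,A,S\},K)$.
\item $\Sw(S\to F,4g^2,2g)$, with value $\alpha_1$.
\item $\Op(r_v)$, and then $\Op(w_e)$ for each arc $e$ entering $v$.
\item $\Sw(S\to A,4g,2\gamma h)$, with value $\alpha_2$.
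\item $\Sw(A\to F,6Q,2g)$, with value $\alpha_3$.
\item $\Cl(a_v,3Q)$.
\item $\Le(\{F,A\},5Q)$.
\item $\Le(\{F,A,S\},K)$.
\end{enumerate}
Here $K=12g^2(Z+P)$, where $Z$ is the total size of all local instructions after
this auction, and $Q\ge K$ is the total size of step 2. These parameters depend
on $v$ and are computed from the last auction to the first.

\medskip\noindent\textbf{Broadcast of $v$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Cl(r_v,-3E)$.
\item $\Sw(A\to F,P,2g)$, with value $z_v$.
\item $\Cl(w_e,Pt_e-3E)$ for each arc $e$ leaving $v$.
\item $\Le(\{F,A\},P)$.
\end{enumerate}

The wires opened in step 4 are the \emph{bidders} of $v$. Let $Y_v$ be their total
amount. The regulator adjusts their price so that $Y_v$ is close to $2h$. The
broadcast of $v'$ sets the bids of the arcs leaving $v'$ according to $z_{v'}$.
The report wire receives the whole amount when all competing bids are low, and
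carries this outcome to the broadcast of $v$.

Fix an execution. Call a state \emph{balanced} if $u_F,u_A,u_S$ are pairwise
within $g$ of each other. The first claim assumes nothing about the behavior of
later instructions, which is what allows us to apply it inductively.

\begin{claim}\label{cl:auction}
Suppose that the auction of $v$ starts in a balanced state. Then $Y_v\le3h$, and
the auction ends in a balanced state. Moreover, if $Y_v<h$, then $y(a_v)=0$,
$\alpha_1=0$, and the state after step 2 is balanced.
\end{claim}
\begin{proof}
Write $y=y(a_v)$ and $Y=Y_v$, and define
\[
 \kappa=\frac{\mu}{1+\mu},\qquad \phi=\kappa(u_F+u_A/\mu),\qquad d=u_S-\phi.
\]
Thus $\phi$ is a weighted average of $u_F$ and $u_A$. We have $1/2\le\kappa<1$ and
$\kappa/\gamma\le1/2$. Local instructions on $\{F,A\}$ change neither $\phi$ nor
$d$. A net transfer of size $q$ from $S$ to $\{F,A\}$ raises $\phi$ by $\kappa q$
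and lowers $d$ by $(\gamma+\kappa)q$.

Let $q$ and $q'$ be the net transfers in steps 2 and 9. Each is at most
$R=Q\rho_S$, with equality if that step does not use $S$. Note that
$Q/(3\gamma)\le R\le Q/3$. Subscripts $0,1,2,3$ on $\phi$ and $d$ refer to the
start and to the states after steps 2, 8 and 9, respectively.

\emph{The regulator is bounded.} Step 1 does not increase the lags of $F$ and $A$.
By Lemma~\ref{lem:level}, both are at most $g$ after step 2. Step 6 therefore reads
a number within $g$ of $4g\mu\alpha_2-4g^2\alpha_1$. Hence
\begin{equation}\label{eq:logic}
 \alpha_1=1\text{ or }\alpha_2=0\ \Rightarrow\ \alpha_3=0,\qquad
 \alpha_1=0\text{ and }\alpha_2=1\ \Rightarrow\ \alpha_3=1.
\end{equation}
The bid of $a_v$ minus its price is within $g+Q+4g^2\le2Q$ of $6Q\alpha_3-3Q$. So
\begin{equation}\label{eq:reg}
 \alpha_3=0\ \Rightarrow\ y=0,\qquad \alpha_3=1\ \Rightarrow\ y\ge p_0>Q.
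\end{equation}
If $y=0$, then the state after step 2 is balanced and $\alpha_1=0$. Together with
(\ref{eq:logic}) and (\ref{eq:reg}), this excludes $\alpha_1=1$. Thus step 3 reads
at most $2g+1$, and after step 2 both $d_1$ and $u_S-u_A$ lie in $[-g,3g+1]$.
Since $|d_0|\le g$ and $d_1=d_0+\gamma y-(\gamma+\kappa)q$, we get
\begin{equation}\label{eq:y}
 |y-(1+\kappa/\gamma)q|\le5g.
\end{equation}
In particular $y\le Q/2+5g\le Q$, and so $\alpha_3<1$.

Step 5 reads a number within $4g^3+g\le h-1$ of $\gamma Y$. Therefore $Y>3h$
implies $\alpha_2=1$, and $Y<h$ implies $\alpha_2=0$. In the latter case
$\alpha_3=0$ and $y=0$, which proves the last sentence of the claim.

\emph{The lags of $F$ and $A$ are restored.} Before step 8,
\[
 |u_F-u_A|\le g+4g^2+6(1+\mu)Q+Q\le10gQ.
\]
So $|u_F-u_A|\le g$ after that step. Steps 3 and 5 transfer a total size
$b\in[0,6g^2]$ from $S$, and
\begin{equation}\label{eq:two}
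 \phi_2=\phi_1+\kappa(b-y),\qquad d_2=d_1+\gamma Y+\kappa y-(\gamma+\kappa)b.
\end{equation}
Thus $d_2\ge-g-6g^3$, and $F$ and $A$ enter step 9 with lags at most
$2g+6g^3\le2gK$. Both leave it with lag at most $g$. In particular $d_3\ge-g$, and
$u_F\le\phi_3+g$ at the end of the auction.

\emph{The bidders are bounded.} Suppose that $Y>3h$. Then $\alpha_2=1$. As
$\alpha_3<1$, (\ref{eq:logic}) gives $\alpha_1>0$. Hence $S$ has lag at least
$2g-1>g$ after step 2. By Lemma~\ref{lem:level} that step did not use $S$, so
$q=R$. Using (\ref{eq:y}), (\ref{eq:two}) and $q'\le R$,
\[
 \phi_3\le\phi_1+\kappa(b-y+R)
 \le\phi_1+6g^2+5g-\frac{\kappa^2R}{\gamma}.
\]
Now $\kappa^2R/\gamma\ge Q/(12g^2)\ge Z+P$. Thus the auction ends with
$u_F\le\phi_1+h-Z-P$. A local instruction raises $u_F$ by at most its size, and a
wire never raises it. So $u_F\le\phi_1+h-P$ at every later point, and every bidder
of $v$ bids at most $\phi_1+h-P+3E$. On the other hand, each of their prices is at
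least $\phi_1-g-4g^3\ge\phi_1-h$. Since $P>2h+3E+1$, (\ref{eq:wire}) gives $Y=0$,
a contradiction.

\emph{The lag of $S$ is restored.} By $Y\le3h$, (\ref{eq:y}) and (\ref{eq:two}),
\[
 d_2\le3g+1+3gh+5g+\frac{\kappa}{\gamma}(\gamma+\kappa)R
 \le4gh+\frac{(\gamma+\kappa)R}{2}.
\]
If step 9 did not use $S$, we would have
$d_3=d_2-(\gamma+\kappa)R\le4gh-Q/6<-g$, contrary to $d_3\ge-g$. So it uses $S$,
and the final state is balanced by Lemma~\ref{lem:level}.
\end{proof}

The initial state is balanced, so the claim applies to every auction.

\begin{claim}\label{cl:bids}
Every broadcast starts with $|u_F-u_A|\le g$. The bid of $r_v$ lies in $[2E,4E]$,
and for $e=(v',v)$ the bid of $w_e$ is within $2E$ of $P(z_{v'}-t_e)+3E$.
Moreover, $Y_v\ge h$ for every $v$.
\end{claim}
\begin{proof}
All bidders together have amount at most $3h\nu$. By (\ref{eq:cons}), in a
balanced state in which no regulator of positive amount is open,
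\begin{equation}\label{eq:base}
 -g\le u_j\le3h\nu+g\qquad\text{for }j\in\{F,A,S\}.
\end{equation}
This holds after the last auction. During the broadcasts, $\phi$ changes only at
closings and falls by at most $3h\nu$ in total. A broadcast that starts with
$|u_F-u_A|\le g$ therefore starts with $|u_F|\le3h\nu+2g\le E$. Before its last
step, $|u_F-u_A|\le g+3h\nu+gP\le2gP$. So it also ends with $|u_F-u_A|\le g$. The
first statement follows by induction. The bounds on the bids follow because the
switch adds $Pz_v$ to $u_F$ and the closings subtract at most $3h\nu\le E$.

If $Y_v<h$, then Claim~\ref{cl:auction} and (\ref{eq:base}) show that the price of
$r_v$ is at most $E$. Its bid is at least $2E$, so $y(r_v)\ge p_0>3h$, a
contradiction.
\end{proof}

\begin{claim}\label{cl:sol}
The vector $z$ is a solution of the threshold network.
\end{claim}
\begin{proof}
Every bidder has amount less than $p_0$, so its bid is at most its price plus $1$.
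A bidder of positive amount bids at least its price minus $1$. The prices within
one auction differ by at most $3\gamma h\le E-2$. Thus a bidder has amount zero if
another bidder of the same auction outbids it by more than $E$. Also, the switch
in the broadcast of $v$ reads a number within $g$ of $y(r_v)$.

If some arc $e=(v',v)$ has $z_{v'}\ge t_e+1/6$, then $w_e$ bids at least $6E$.
Hence $y(r_v)=0$ and $z_v=0$. If every such arc has $z_{v'}\le t_e-1/6$, then all
their wires bid at most $0$ and have amount zero. Hence $y(r_v)=Y_v\ge h>3g+1$ and
$z_v=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The speeds are fixed, so $g$ is a constant. Passing from an auction to the
preceding one multiplies $Z+P$ by at most a constant. All numbers in the program
therefore have $O(\nu)$ bits, and there are $O(\nu^2)$ instructions and at most
$4\nu$ wires. Lemma~\ref{lem:compile} produces the game in polynomial time. By
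Claim~\ref{cl:sol}, every NE of this game contains a solution of the network among
its probabilities. Lemma~\ref{lem:net} completes the proof.
\end{proof}

Since $0<Y_v<p_0$, some bidder of every auction randomizes. The constructed games
therefore have no pure equilibrium.

\section{Computing an Approximate NE with Small Jobs}
The factor $\gamma/(\gamma-1)$ per wire is harmless when $\gamma$ exceeds the
number of wires. A very slow machine also allows all auctions to have the same
parameters, because little work is displaced when that machine is blocked.

\begin{theorem}\label{thm:strong}
Computing a $1$-NE is PPAD-complete on three machines with speeds $1,1,1/\gamma$,
even if $\gamma$ and all sizes are integers bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
Given a threshold network, take $\mu=1$ and $\gamma=1000\nu$. Let $\Ru(J)$ consist
of $1000\gamma$ copies of $\Fi(J,1)$. By Lemma~\ref{lem:fill}, a machine $j$ that
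enters a run with lag at most $400\gamma$ leaves it with lag at most $c_j+1$. A
run on all three machines transfers at most $1000\gamma/(2\gamma+1)<500$ from $S$.
The program again consists of all auctions followed by all broadcasts.

\medskip\noindent\textbf{Auction of $v$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Op(a_v)$.
\item $\Sw(S\to F,8,60\gamma)$, with value $\alpha_1$.
\item $\Op(w_e)$ for each arc $e$ entering $v$, and then $\Op(r_v)$.
\item $\Sw(S\to A,8,80\gamma)$, with value $\alpha_2$.
\item $\Sw(A\to F,6\gamma,4)$, with value $\alpha_3$.
\item $\Cl(a_v,3\gamma)$, and then $\Ru(\{F,A,S\})$.
\end{enumerate}
\noindent\textbf{Broadcast of $v$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Cl(r_v,-5\gamma)$.
\item $\Sw(A\to F,60\gamma,4)$, with value $z_v$.
\item $\Cl(w_e,60\gamma t_e-5\gamma)$ for each arc $e$ leaving $v$.
\item $\Ru(\{F,A\})$.
\end{enumerate}

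There are at most $4\nu$ wires and $(\gamma/(\gamma-1))^{4\nu}\le2$, so
Lemma~\ref{lem:compile} gives a game with polynomial sizes. Fix an execution, and
let $Y_v$ be the total amount of the bidders opened in step 3.

\begin{claim}\label{cl:apriori}
Every bidder bids at most $46\gamma$.
\end{claim}
\begin{proof}
Openings and closings do not increase the lag of $F$, and the switches of an
auction or broadcast increase it by at most $120\gamma$. By induction, $F$ has lag
at most $2$ after every run. The sum $u_F+u_A$ rises by at most $516$ per auction
and does not rise in a broadcast. So every broadcast starts with
$u_F\le258\nu+1\le\gamma$, and the bound follows from $t_e\ge1/3$.
\end{proof}

\begin{claim}\label{cl:small}
Every auction starts and ends with lags at most $2,2,\gamma+1$ on $F,A,S$. Its
bidders have prices at least $-4$, and $Y_v\le100$. If $Y_v<10$, then its first
bidder has price at most $2\gamma$.
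\end{claim}
\begin{proof}
We use induction over the auctions. The hypothesis and (\ref{eq:cons}) imply that
the auction starts with $-2\le u_F\le50\nu+2$ and $-4\le u_S\le2\gamma$.

Step 5 reads a number within $2$ of $8\alpha_2-8\alpha_1$, so (\ref{eq:logic})
holds. The bid of $a_v$ minus its price is within $\gamma+9$ of
$6\gamma\alpha_3-3\gamma$. Thus $\alpha_3=0$ implies $y(a_v)=0$, and $\alpha_3=1$
implies $y(a_v)\ge p_0$. As $y(a_v)=0$ implies $\alpha_1=0$, we again have
$\alpha_1<1$. So step 2 reads at most $60\gamma+1$, which gives $y(a_v)\le61$ and
$\alpha_3<1$.

If $\alpha_1=0$, the bidders have prices at least $-4$. If $\alpha_1>0$, they have
prices at least $52\gamma-3$, and $Y_v=0$ by Claim~\ref{cl:apriori}. In both cases
step 4 reads a number between $\gamma Y_v-2$ and $\gamma Y_v+60\gamma+3$. If
$Y_v>100$, then $\alpha_2=1$, hence $\alpha_1>0$ by (\ref{eq:logic}), and hence
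$Y_v=0$, a contradiction. If $Y_v<10$, then $\alpha_2$, $\alpha_3$, $y(a_v)$ and
$\alpha_1$ are all zero, so the first bidder has price at most $2\gamma$.

Before the run we have $-17\gamma\le u_S\le163\gamma$ and
$|u_F|,|u_A|\le7\gamma$. All lags are below $400\gamma$, so the run restores the
stated bounds.
\end{proof}

The bidders have total amount at most $100\nu$. By induction, every broadcast
starts with $|u_F-u_A|\le2$ and reaches its run with
$|u_F-u_A|\le2+100\nu+120\gamma$. Since $u_F+u_A$ changes only at closings, every
broadcast starts with $|u_F|\le50\nu+4$. Hence $r_v$ bids between $4\gamma$ and
$6\gamma$, and for $e=(v',v)$ the bid of $w_e$ is within $\gamma$ of
$60\gamma(z_{v'}-t_e)+5\gamma$. The switch in the broadcast of $v$ reads a number
within $2$ of $y(r_v)$.

Suppose that $z_{v'}\ge t_e+1/6$ for some $e=(v',v)$. Then $w_e$ bids at least
$14\gamma$. Its amount is below $p_0$, so its price is at least $14\gamma-1$. The
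price of $r_v$ is no smaller. Hence $y(r_v)=0$ and $z_v=0$, which proves (T0).

Suppose that $z_{v'}\le t_e-1/6$ for all $e=(v',v)$. These wires bid at most
$-4\gamma$ and have amount zero. Thus $y(r_v)=Y_v$, and all bidders of $v$ have
the same price. If $Y_v<10$, this price is at most $2\gamma$, which forces
$y(r_v)\ge p_0$, a contradiction. So $y(r_v)\ge10$ and $z_v=1$, which proves (T1).
\end{proof}

Our last result is positive. When the speeds are fixed, only a few jobs of each
order of magnitude can have relevant positions on both sides of a given time.

\begin{theorem}\label{thm:qp}
Fix $m$ rational speeds. For integer sizes with sum $W\ge2$, a $1$-NE can be
computed in time $W^{O(\log W)}$.
\end{theorem}
\begin{proof}
Let $\gamma=\max_jc_j$ and $D=\lceil2\gamma W\rceil$. Round each distribution of
an NE to multiples of $1/D$, without enlarging its support and changing each entry
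by at most $1/D$. Every cost changes by at most $1/2$. So some $1$-NE lies on this
grid, where loads and costs take only $W^{O(1)}$ values.

Consider the following nondeterministic scan. It keeps a pointer into each list,
the expected load before each pointer, and a set of stored jobs. The \emph{clock}
of machine $j$ is $c_j$ times this load. Let $t$ be the smallest clock of an
unfinished list, with $t=\infty$ when all lists are finished. Each step visits the
next job $i$ on an unfinished machine $j$ with clock $t$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $i$ has not been visited on any list, guess and store a grid distribution
$x_i$ and a possible cost value $B_i$.
\item If $i$ is stored, require $t+c_jp_i\ge B_i$. If also $x_{ij}>0$, require
$t+c_jp_i\le B_i+1$ and add $p_ix_{ij}$ to the load of $j$.
\item Advance the pointer and update $t$. Discard every stored job $k$ with
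$B_k+1<t$, rejecting if $k$ uses a machine on which it has not yet been visited.
\end{enumerate}
Since $t$ never decreases, the unvisited positions of a discarded job $k$ cost
more than $B_k$. Thus an accepting scan yields a $1$-NE. Conversely, every grid
$1$-NE is accepted with the guesses $B_i=\min_jC_i(j,x)$.

In this latter scan, a job that is stored between two steps satisfies
$t-1\le B_i\le t+\gamma p_i$. On each machine $j$ that it uses, it accounts for an
interval of clock values of length $c_jp_ix_{ij}$. This interval lies within
distance $\gamma p_i+1$ of $t$. Intervals on one machine have disjoint interiors,
and the intervals of job $i$ have total length at least $p_i$. For each $p\ge1$,
there are consequently at most $m(4\gamma p+2)/p\le6\gamma m$ stored jobs with
size in $[p,2p)$.

We may therefore restrict attention to states with at most
$6\gamma m(1+\log_2W)$ stored jobs. The pointers determine which jobs have been
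visited, and $n\le W$, so there are $W^{O(\log W)}$ such states. A search of the
state graph finds an accepting scan.
\end{proof}

\section{Conclusion and Open Problems}
We classified the complexity of finding a mixed equilibrium on every fixed set of
related machines with rational speeds. Two machines and identical machines are
easy, and all other sets are PPAD-complete. Both exceptions are visible in the
proof: a wire needs two different speeds, and its regulator needs a third machine.

Several questions remain.
\begin{itemize}
\item Our games use three different priority lists. We do not know whether two
different lists suffice for hardness on a fixed number of machines.
\item For fixed speeds, it is open whether the running time in
Theorem~\ref{thm:qp} can be made polynomial in $W$.
\item Unit jobs are easy, whereas our wires have many different sizes. The
complexity with a fixed number of machines and a fixed number of distinct sizes is
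not settled by our results.
\end{itemize}

\end{document}
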